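# How Much Range Can Stochastic Queuing Afford? A Phase Transition in Listwise Ranking

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we ask what the sigmoid in SQL-Rank (Wu, Hsieh and Sharpnack, 2018) is needed for. That method shuffles each user's clicks, appends $\rho$ sampled negatives per click, and fits a permutation model whose weights differ by a factor of at most $\kappa=e$. We show that its objective has a phase transition in $\kappa$, at
$$\kappa^\star=\frac1{1-\rho\ln(1+1/\rho)}.$$
With $m$ items and one free score per item, the worst-case ratio of optimal to attained precision@$K$ is $\Theta(1)$ below $\kappa^\star$, $\Theta(\sqrt m)$ at $\kappa^\star$, and $\Theta(m)$ above it. In particular, the usual exponential link can perform within a constant factor of random guessing while some item is clicked by almost everyone. We determine the order of the ratio throughout the critical window, and its exact value for sparse data below the threshold. The published configuration is on the safe side, with a tight guarantee of about 73.7% of the optimal precision. We conclude by showing that the transition comes from the Jensen relaxation used for ties: the exact tied likelihood has no finite threshold.

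## 1. Introduction

We study how three components of SQL-Rank interact: random tie-breaking, negative sampling, and the link $\phi$ that turns scores into weights. Its authors take $\log\phi$ to be a sigmoid so that the weights stay positive and bounded. This looks like a convenience, and one might expect any other bound to serve as well. We first recall what is known.

### 1.1 A brief history of ties in listwise ranking

Cao et al. (2007) brought the Plackett–Luce permutation model to learning to rank. Xia et al. (2008) proposed maximizing its likelihood and studied consistency under an order-preservation assumption. Clicks do not determine a permutation, so ties must be handled somehow, a problem familiar from survival analysis (Breslow, 1974; Efron, 1977). Jagerman et al. (2017) draw a fresh permutation at every update. Wu et al. (2018) draw it uniformly from those compatible with the data, but their theory excludes ties and negative sampling. Later work replaced their relaxation with a setwise loss (Wang et al., 2020) or with the exact tied likelihood (Ma et al., 2021).

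A separate literature asks whether minimizing a loss produces a good ranking. Many losses are inconsistent (Duchi et al., 2010; Ravikumar et al., 2011), and Struminsky et al. (2018) give learning guarantees for an inconsistent quadratic surrogate. Closest to our question, Menon et al. (2019) prove that the pick-all-labels softmax over the whole catalog is consistent for precision@$K$. For sampled softmax, Pu et al. (2026) report consistency as the number of negatives grows. Neither result covers a fixed sampling ratio.

We borrow two ideas. One is that a loss with several positives can push one of them away, as Feeney and Hughes (2023) observed in contrastive learning. The other is to judge a rule by its worst-case ratio, as in the distortion of voting rules and reward models (Procaccia and Rosenschein, 2006; Gölz et al., 2025).

### 1.2 Contributions of this work

We know of no earlier distribution-free precision guarantee for stochastic queuing, and no earlier threshold of this kind.

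- We find the critical range $\kappa^\star$, and the order of the worst-case ratio on both sides of it and across a window of width $m^{-1/2}$.
- We compute the exact ratio in the sparse limit, for every $\kappa<\kappa^\star$ and every $K$.
- We compare treatments of ties. The threshold is $\rho+1$ for the pick-all-labels softmax, about $2\rho+4/3$ for stochastic queuing, and infinite for the exact likelihood.

## 2. Methodology

### 2.1 The objective function

Fix an integer $\rho\ge1$ and a density $0<\delta\le1/(1+\rho)$. A data set consists of click sets $A_1,\dots,A_n\subset[m]$ with $1\le|A_i|\le\delta m$. Nothing else is assumed.

For a click set $A$ of size $s$, the random list $\Pi(A)$ starts with $A$ in uniformly random order. It continues with $\rho s$ negatives, drawn uniformly without replacement from $[m]\setminus A$. A given unclicked item is thus listed with probability
$$\nu_s=\rho s/(m-s).$$

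Scores $x\in\mathbb R^m$ give weights $w_j=\phi(x_j)$, where
$$\phi(x)=\kappa^{1/(1+e^{-x})},\qquad 1<\kappa<\infty .$$
Wu et al. use $\kappa=e$ and $\rho=3$. We write $\kappa=\infty$ for $\phi=\exp$. Let $W_l$ be the total weight in positions $l,l+1,\dots$ of the list. The stochastic queuing objective is
$$F(x)=\sum_{i=1}^nL_{A_i}(x)+\frac\lambda2\|x\|^2,\qquad L_A(x)=-\mathbb E\sum_l\log\frac{w_{\Pi_l(A)}}{W_l},$$
for a fixed $\lambda>0$. It has a unique minimizer $\hat x$ (Lemma 1).

Each item has a free score, as is usual in consistency analysis. This is the simple ranking setting of Wu et al. with indicator features. It also describes one row of an unrestricted personalized model, when the $A_i$ are sessions of one user or users sharing a context. We do not analyze the additional error caused by a low-rank constraint.

### 2.2 The worst-case precision ratio

Let $p_j$ be the fraction of users who click $j$, and let $p(S)=\sum_{j\in S}p_j$. If $T$ consists of $K$ items of highest score under $\hat x$, then the precision@$K$ is $p(T)/K$. Define
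$$\Gamma=\sup\ \frac{\max_{|S|=K}p(S)}{p(T)},$$
where the supremum is over all $n$, all data sets, and all ways of choosing $T$ among equal scores.

## 3. Theory

All proofs are in the Supplement.

### 3.1 When a click lowers a score

Define the *push* of $A$ on item $j$ as $g_j(A)=-\partial L_A/\partial\log w_j$, and let $G_j$ be its average over users.

**Theorem 1.** *Let $\kappa<\infty$ and $|A|=s$. The infimum, over all scores, of the push on a clicked item is*
$$\eta_s(\kappa)=1-\sum_{i=1}^s\frac is\cdot\frac{\kappa}{\kappa+i-1+\rho s}.$$
*This is positive for every $s$ if $\kappa\le\kappa^\star$, and negative for all large $s$ if $\kappa>\kappa^\star$. Moreover, $2\rho+1\le\kappa^\star\le2\rho+4/3$.*

The shuffle often places a heavy item behind light items that were clicked with it, and the likelihood reads this as evidence against the heavy item. Beyond $\kappa^\star$, this can outweigh the evidence from the negatives. Theorem 1 concerns the gradient in a single row of scores, so it also applies to low-rank models.

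### 3.2 Precision guarantees

Our first step is a basic inequality. Below, $A$ is the click set of a uniformly chosen user.

**Lemma 1.** *$F$ has exactly one stationary point, its minimizer $\hat x$. At this point $\sum_jG_j=0$ and $nG_j=\lambda h(\hat x_j)$, where $h(x)=x/(\log\phi)'(x)$ is an increasing bijection of $\mathbb R$. If $\hat x_a\ge\hat x_b$, then $g_a(A)\le g_b(A)$ whenever $A$ contains both or neither of $a,b$. Consequently,*
$$\mathbb E[g_b-g_a;\ b\in A,\ a\notin A]\le\mathbb E[g_a-g_b;\ a\in A,\ b\notin A].\tag{basic}$$

**Theorem 2.** *Fix $\rho,\delta,K,\lambda$ and $\bar\kappa<\infty$. For large $m$, uniformly over $1<\kappa\le\bar\kappa$,*
$$\Gamma\asymp\begin{cases}\min\{\sqrt m,\ 1/(\kappa^\star-\kappa)\},&\kappa\le\kappa^\star,\\[2pt] \sqrt m+(\kappa-\kappa^\star)\,m,&\kappa\ge\kappa^\star.\end{cases}$$
*For $\kappa=\infty$, we have $\Gamma\asymp m$.*

The lower bounds hold at the global minimizer for all sufficiently large replications of one data set. Neither more data of the same kind nor better optimization removes them. Since $\kappa^\star\ge3>e$, the sigmoid of Wu et al. is subcritical for every $\rho$.

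Below the threshold we can identify the constant. Put $\eta=\inf_s\eta_s(\kappa)$ and
$$D=\frac1\eta\cdot\frac\rho\kappa\ln\Big(1+\frac\kappa\rho\Big).$$

**Theorem 3.** *Let $\kappa<\kappa^\star$. There are $C,\delta_0>0$, depending only on $\rho$ and $\kappa$, such that $\Gamma\le D+C\delta$ whenever $\delta\le\delta_0$ and $K\le\delta m$. Conversely, $\liminf_{m\to\infty}\Gamma\ge D$ for every fixed $K$ and $\delta$.*

*If $\kappa\le\rho+1$, then $\eta=\rho/(\rho+\kappa)$, so that $D=(1+\rho/\kappa)\ln(1+\kappa/\rho)$. If $\kappa\ge1+\kappa^\star/2$, then $\eta=1-\kappa/\kappa^\star$.*

**Corollary 1.** *Let $\kappa<\kappa^\star$ and $\delta\le\delta_0$, and draw the click sets independently from any distribution. With probability at least $1-\beta$, for all $K\le\delta m$, the population precision@$K$ of $\hat x$ is at least*
$$\frac{\mathrm{OPT}_K}{D+C\delta}-\sqrt{\frac{2\ln(2m/\beta)}n},$$
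*where $\mathrm{OPT}_K$ is the best population precision@$K$.*

### 3.3 The roles of the relaxation and the full list

We now keep the link, the penalty and the negative sampling, and change only the loss.

**Theorem 4.** *Let $\kappa<\infty$.*

*(a) For the exact tied likelihood, which sums over compatible lists inside the logarithm,*
$$\Gamma\le\Big(1+\frac\kappa\rho\Big)\frac{e^{2\kappa/\rho}-1}{2\kappa/\rho}\qquad\text{for all }m\text{ and }K.$$

*(b) For the pick-all-labels softmax $-\mathbb E\sum_{j\in A}\log(w_j/W_1)$, the two-case formula of Theorem 2 holds with $\rho+1$ in place of $\kappa^\star$.*

*(c) If $L_A$ keeps only its first $k$ terms, then $\Gamma=\Omega(m)$ for every fixed $k,K,\delta$ and $\kappa$.*

By (a), the finite threshold is created by moving the sum outside the logarithm. By (c), the constant guarantee is lost under any fixed truncation. This agrees with the empirical preference of Wu et al. for the full list.

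## 4. Numerical Illustration

We ran no experiments. The table evaluates our formulas, with $D$ computed at $\kappa=e$.

| $\rho$ | Softmax threshold | $\kappa^\star$ | $D$ | Guaranteed fraction $1/D$ |
|---|---|---|---|---|
| 1 | 2 | 3.259 | 2.912 | 0.343 |
| 2 | 3 | 5.289 | 1.490 | 0.671 |
| **3** | 4 | **7.302** | **1.357** | **0.737** |
| 5 | 6 | 11.313 | 1.233 | 0.811 |
| 10 | 11 | 21.323 | 1.125 | 0.889 |

With $\phi=\exp$, two clicks per user are enough for failure. Let a fraction $C/m$ of the users click a fixed niche pair. Let everyone else click a popular item $b$ and one of the remaining items, chosen uniformly. For $\rho=3$, the function $\eta_2$ changes sign at $(7+\sqrt{385})/2\approx13.3$. So clicks on $b$ begin to lower its score once it is about 13.3 times heavier than the remaining items. Clicks on the niche pair always raise its scores. For large $C$, $m$ and $n$, the pair is ranked above $b$ (Lemma 4 with $s=t=2$ and $K=1$).

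## 5. Conclusions

With negative sampling, random tie-breaking has a precision guarantee independent of the catalog size exactly when the range of the link is below $\kappa^\star$. The sigmoid in SQL-Rank meets this condition, and the exponential link does not. Extending the guarantees to a binding low-rank constraint remains open.

## A. Supplement

### A.1 Proofs for the mechanism

For a listed item $j$, let $\tau_j=\sum_{l\le\operatorname{rank}(j)}1/W_l$. Differentiation gives
$$g_j(A)=\mathbb E[\mathbb 1\{j\in\Pi\}(1-w_j\tau_j)].$$
For a set $H$, let $W_l(H)$ be the part of $W_l$ contributed by $H$. Then
$$\sum_{j\in H}g_j(A)=\mathbb E\Big[|H\cap\Pi|-\sum_l\frac{W_l(H)}{W_l}\Big].\tag1$$
A clicked item $j$ is among the last $i$ clicked items with probability $i/s$. Hence
$$g_j(A)=1-\sum_{i=1}^s\frac is\,\mathbb E\frac{w_j}{w_j+C_{i-1}+Y},\tag2$$
where $Y$ is the total weight of the negatives and $C_{i-1}$ is the weight of a uniform $(i-1)$-subset of $A\setminus\{j\}$. This expression decreases in $w_j$ and increases in every other weight. It also holds conditionally on the negatives.

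We will use the functions
$$\theta(y)=\int_0^1\frac u{y+u}\,du,\qquad U(y)=1-\theta(y)=y\ln(1+1/y),$$
so that $\kappa^\star=1/\theta(\rho)$. By Cauchy–Schwarz and Jensen's inequality,
$$\frac1{2y+4/3}=\frac{(\int_0^1u\,du)^2}{\int_0^1u(y+u)\,du}\le\theta(y)\le\frac1{2y+1}.\tag3$$

**Lemma 2.** *Let $1\le\kappa<\infty$ and $\varepsilon=\kappa/\kappa^\star-1$.*

1. *$\eta_s(\kappa)\le-\varepsilon+\kappa^2/s$, and $\eta_s(\kappa)\to-\varepsilon$ as $s\to\infty$.*
2. *If $\varepsilon\le0$, then $\eta_s(\kappa)\ge\max\{1/(8s),\ \rho|\varepsilon|/(\rho+\kappa)\}$.*
3. *If $\varepsilon\ge0$, then $\eta_s(\kappa)\ge1/(8s)-\varepsilon$.*
4. *$\eta=\rho/(\rho+\kappa)$ if $\kappa\le\rho+1$, and $\eta=-\varepsilon$ if $\kappa\ge1+\kappa^\star/2$.*

*Proof.* Let $y=\rho+(\kappa-1)/s$ and $f(u)=u/(y+u)$, so that $1-\eta_s=\frac\kappa s\sum_if(i/s)$. The function $f$ is increasing and concave with $f(0)=0$. Comparing its integral with the right-endpoint and trapezoid sums gives
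$$\theta(y)\le\frac1s\sum_if(i/s)\le\theta(y)+\frac1{2s(1+y)}.$$
The difference $\theta(\rho)-\theta(y)=(y-\rho)\int_0^1\frac{u\,du}{(\rho+u)(y+u)}$ lies between $(y-\rho)\theta(\rho)/(1+y)$ and $(y-\rho)\theta(\rho)/\rho$. Therefore
$$\frac{\kappa\,[(\kappa-1)/\kappa^\star-1/2]}{s(1+y)}\le\eta_s+\varepsilon\le\frac{\kappa(\kappa-1)}{\kappa^\star\rho s}.$$
This proves part 1 and the second claim of part 4. With (3), it also gives
$$\eta_s(\kappa^\star)\ge\frac{\kappa^\star-2}{2s(\rho+\kappa^\star)}\ge\frac{2\rho-1}{2s(3\rho+1)}\ge\frac1{8s}.$$

Next, $1-\eta_s(\kappa)$ is a positive combination of terms $\kappa/(\kappa+N)$ with $N\ge\rho$. Moving from $\kappa^\star$ to $\kappa\le\kappa^\star$ multiplies each term by at most
$$\frac{\kappa(\kappa^\star+\rho)}{\kappa^\star(\kappa+\rho)}=1-\frac{\rho|\varepsilon|}{\rho+\kappa}.$$
Moving to $\kappa\ge\kappa^\star$ multiplies it by at most $1+\varepsilon$. Parts 2 and 3 follow.

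Finally, Jensen's inequality in $i$ gives
$$1-\eta_s\le\frac{\kappa(s+1)}{2\kappa-1+(2\rho+1)s}.$$
For $\kappa\le\rho+1$, this is at most $\kappa/(\kappa+\rho)=1-\eta_1$. ∎

*Proof of Theorem 1.* By (2), the infimum is approached as $w_j\to\kappa$ and all other weights tend to $1$. Now apply Lemma 2 and (3). ∎

### A.2 Proofs for the phase transition

*Proof of Lemma 1.* $F$ is coercive because $L_A\ge0$. In the coordinates $z_j=\log w_j$, which range over an open box, each $L_A$ is convex. The penalty has partial derivatives $\lambda h(x_j)$, where $h(x)=x(2+2\cosh x)/\ln\kappa$, or $h(x)=x$ when $\kappa=\infty$. Since $h$ is strictly increasing, $F$ is strictly convex in $z$. This gives uniqueness and $nG_j=\lambda h(\hat x_j)$. The pushes sum to zero because $L_A$ is invariant under scaling of $w$.

If $A$ contains both or neither of $a,b$, then $L_A$ is invariant under swapping $z_a$ and $z_b$. Monotonicity of its gradient between $z$ and the swapped point gives $(g_b-g_a)(z_a-z_b)\ge0$. When $z_a=z_b$, symmetry gives $g_a=g_b$. Combining this with $G_a\ge G_b$ proves (basic). ∎

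**Lemma 3.** *Let $|A|=s$.*

1. *If $j\notin A$ and $w_j\le r\min w$, then $-2r\nu_s\le g_j(A)\le\nu_s$.*
2. *If $\kappa<\infty$, $w_a\ge w_b$, $b\in A$ and $a\notin A$, then $g_b-g_a\ge(1-\nu_s)\eta_s(\kappa)+\nu_s/\kappa$.*
3. *At $\hat x$, for every $\kappa\le\infty$, we have $p(T)\ge K\,\mathbb E|A|/(3m)$.*

*Proof.* Let $N_l$ be the number of items in positions $l,l+1,\dots$. Given that $j$ is a sampled negative,
$$\mathbb E\sum_{s<l\le\operatorname{rank}(j)}\frac1{N_l}=\sum_{N=1}^{\rho s}\frac N{\rho s}\cdot\frac1N=1,\qquad \frac1{1+\rho}\le\sum_{l\le s}\frac1{N_l}\le1.\tag4$$
Part 1 follows because $w_j/W_l\le r/N_l$.

For part 2, the conditional difference is at least $\eta_s(\kappa)$ when $a$ is not sampled, by (2). When $a$ is sampled, the difference is
$$w_a\tau_a-w_b\tau_b\ge w_a(\tau_a-\tau_b)\ge\frac1\kappa\sum_{s<l\le\operatorname{rank}(a)}\frac1{N_l},$$
and the right side has mean $1/\kappa$.

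For part 3, Lemma 1 gives $\sum_{j\in T}G_j\ge0$. As $T$ holds the heaviest items, making all weights equal can only lower each share $W_l(T)/W_l$. By (1), the sum remains nonnegative. At equal weights, a clicked item has push at most $1$. By (4), an unclicked item has push at most $-\nu_s/(1+\rho)\le-s/(2m)$. In both cases $g_j\le\frac32\mathbb 1\{j\in A\}-s/(2m)$. Sum over $T$ and average over users. ∎

The lower bounds all use one construction. Split the catalog into $t\ge K$ *niche* items, $K$ *popular* items, and a *tail*. A rational fraction $\alpha$ of the users click exactly the niche items. The others click one popular item and $s-1$ tail items, with all such choices equally represented. Put
$$q=\frac{1-\alpha}K,\qquad\nu=\nu_{\max(s,t)},\qquad u_t(r)=\frac1t\sum_{i=1}^t\frac{\rho t}{\rho t+ir}.$$
Then $u_t(r)\ge\rho/(\rho+r)$, and $u_t(r)\to U(\rho/r)$ as $t\to\infty$.

**Lemma 4.** *Suppose that $s,t\le\delta m$, that $q>4\nu$, and that some $r\in(1,\kappa)$ satisfies*
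$$\alpha u_t(r)>2r\nu,\qquad q\,[\eta_s(r)+(K+t)r\nu]+\nu<\max\{0,\ \alpha u_t(\kappa)-2\kappa\nu\},$$
*where the maximum is read as $0$ if $\kappa=\infty$. After sufficiently many replications of the data, the niche items have strictly the highest scores. In particular, $\Gamma\ge q/\alpha$.*

*Proof.* By uniqueness and symmetry, $\hat x$ is constant on each of the three classes. If $w_{\rm niche}\le r\min w$, then (1) and Lemma 3 give
$$G_{\rm niche}\ge\alpha u_t(r)-2r\nu>0.\tag5$$
Suppose this happens for arbitrarily large $n$. Along that sequence, Lemma 1 forces $\hat x_{\rm niche}\to\infty$. Since the $G_j$ sum to zero, it also forces $\min_j\hat x_j\to-\infty$. Then $w_{\rm niche}/\min w\to\kappa>r$, a contradiction. So $w_{\rm niche}>r\min w$ for large $n$.

A lightest class has $G\le0$. If the popular class were lightest, Lemmas 2 and 3 would give $G_{\rm pop}\ge q\eta_s(1)-2\nu\ge q/2-2\nu>0$. Hence the tail is lightest.

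Suppose finally that $w_{\rm pop}\ge w_{\rm niche}$. Then the popular class is heaviest, so $G_{\rm pop}\ge\max\{0,G_{\rm niche}\}$. For finite $\kappa$, the first inequality in (5) also holds with $\kappa$ in place of $r$.

On the other hand, consider a user who clicks a given popular item. If all the negatives lie in the tail, the push on that item is $\eta_s(w_{\rm pop}/w_{\rm tail})\le\eta_s(r)$. The opposite event has probability at most $(K+t)\nu$, and on it the push is at most $1$. Since $0\le1-\eta_s(r)\le r$,
$$G_{\rm pop}\le q\,[\eta_s(r)+(K+t)r\nu]+\nu.$$
This contradicts the hypothesis. ∎

*Proof of Theorem 2.* **Upper bounds.** Let $S$ be an optimal set, and pair each $b\in S\setminus T$ with a distinct $a\in T\setminus S$. For finite $\kappa$, Lemma 3 bounds the right side of (basic) by $3\kappa p_a$. Let $c=1/(8\bar\kappa)$. Since $s/m\le\nu_s\le1$, Lemmas 2 and 3 show that on the event on the left side,
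$$g_b-g_a\ge\frac{1-\nu_s}{8s}+\frac{\nu_s}\kappa-\varepsilon_+\ge c\Big(\frac1s+\frac sm\Big)-\varepsilon_+.\tag6$$

If $\varepsilon\le0$, the difference is at least $2c/\sqrt m$. It is also at least $\min\{\eta,1/\kappa\}\gtrsim|\varepsilon|$. So (basic) gives $p_b\lesssim\min\{\sqrt m,1/|\varepsilon|\}\,p_a$, and we sum over the pairs.

If $\varepsilon>0$, let $s_0=c/(2\varepsilon)$ and $\zeta=\max\{\varepsilon,c/\sqrt m\}$. The right side of (6) is at least $\zeta$ for $s\le s_0$, and it is always at least $-\zeta$. Thus (basic) gives
$$p_b\le(1+3\kappa/\zeta)\,p_a+2\,\mathbb P(|A|>s_0).$$
By Markov's inequality and part 3 of Lemma 3, $K\,\mathbb P(|A|>s_0)\le3m\,p(T)/s_0$. Summing over the pairs yields $\Gamma\lesssim\sqrt m+\varepsilon m$.

For $\kappa=\infty$, part 3 of Lemma 3 alone gives $\Gamma\le3m$.

**Lower bounds.** Let $\kappa\le\bar\kappa$, $t=K$ and $s\le\delta m$. Put $\omega=\eta_s(\kappa)_++s/m$, and choose a rational $\alpha\in[C\omega,2C\omega]$ for a large constant $C$. Note that $\nu=O(s/m)$ and $u_K(\kappa)\ge\rho/(\rho+\bar\kappa)$. If $\alpha\le1/2$, the inequalities in Lemma 4 therefore hold strictly at $r=\kappa$, and so for slightly smaller $r$. This gives $\Gamma\gtrsim1/\omega$. If $\alpha>1/2$, the same bound follows from $\Gamma\ge1$.

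Taking $s=\lfloor\sqrt m\rfloor$ gives $\omega\lesssim(-\varepsilon)_++m^{-1/2}$, by Lemma 2. If $\varepsilon\ge m^{-1/2}$, taking $s=\lceil\kappa^2/\varepsilon\rceil$ gives $\eta_s\le0$ and $\omega\lesssim1/(\varepsilon m)$. These bounds match the upper bounds.

For $\kappa=\infty$, take $s=2$, $t=K$ and $\alpha=C/m$. Fix $r$ with $\eta_2(r)<0$, which is possible because $\eta_2(r)\to-1/2$. Lemma 4 then gives $\Gamma\gtrsim m$. ∎

### A.3 Proofs for the exact constant

Throughout this subsection, $\kappa<\kappa^\star$, $\gamma=1/\kappa$ and $y_0=\rho\gamma$. Then $D=U(y_0)/\eta$ and $0<\eta\le\eta_1=y_0/(1+y_0)$. From $\kappa\le2\rho+4/3$ and $\gamma\le y_0$ we get
$$\gamma\ge\tfrac34(1-2y_0),\qquad y_0\ge\tfrac3{10}.\tag7$$

**Lemma 5.** *Suppose that all weights lie in $[\gamma,1]$ and that $b\in A$ has weight $1$. Let $y$ be $\rho$ times the mean weight outside $A$. Then $g_b(A)\ge U(y)/D$.*

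*Proof.* Let $d=y-y_0\ge0$, $\Delta=1-\gamma$ and $M=2-\gamma+y_0$. The variable $Z=Y-\rho s\gamma$ is a sum of sampled values in $[0,\Delta]$, and $\mathbb EZ=sd$.

We use the standard size-bias coupling. To condition the sample on containing a given item, swap that item for a uniformly chosen member if it is absent. This raises $Z$ by at most $\Delta$. Hence, for $B>0$,
$$1=\mathbb E\frac{B+Z}{B+Z}\ge\mathbb E\frac B{B+Z}+sd\,\mathbb E\frac1{B+\Delta+Z}\ge\Big(1+\frac{sd}{B+\Delta}\Big)\mathbb E\frac B{B+Z}.$$
In (2), bound $C_{i-1}$ below by $(i-1)\gamma$, and apply this with $B_i=1+(i-1+\rho s)\gamma$. We have $B_i+\Delta\le sM$ and $\sum_i\frac i{sB_i}=1-\eta_s$. Using $1/\eta-1\ge1/y_0$, we obtain
$$g_b\ge1-\frac{(1-\eta)M}{M+d}\ge\eta\Big(1+\frac d{y_0(M+d)}\Big).$$

It remains to show that the last bracket is at least $U(y)/U(y_0)$. Put $\xi=1/(1+y_0)$ and $\ell=-\ln(1-\xi)=U(y_0)/y_0$. Since $M\ge y_0+1$,
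$$U(y)-U(y_0)=d\int_0^1\frac{u\,du}{(y_0+u)(y_0+u+d)}\le\frac{dM}{M+d}\int_0^1\frac{u\,du}{(y_0+u)^2}=\frac{dM(\ell-\xi)}{M+d}.$$
So it suffices to prove $M(\ell-\xi)\le\ell$. As $M-1=1/\xi-\gamma$, this is equivalent to
$$Q(\xi):=\frac{-\ln(1-\xi)-\xi}{\xi^2}=\sum_{k\ge0}\frac{\xi^k}{k+2}\le\frac1{1-\gamma\xi}.$$
By (7), $\xi\le10/13$ and $\gamma\xi\ge\frac34(3\xi-2)_+$. The function $Q$ is increasing and convex, with $Q(2/3)<0.98$ and $Q(10/13)<1.18<16/13$. Therefore
$$Q(\xi)\le1+\tfrac34(3\xi-2)_+\le1+\gamma\xi\le\frac1{1-\gamma\xi}.\qquad∎$$

**Lemma 6.** *Let $J(y)=\int_0^1u^2/(y+u)^2\,du$. For $y\ge y_0$,*
$$(y/y_0-1)\,J(y)\le(1-1/D)\,U(y).$$

*Proof.* The density proportional to $u/(y+u)$ on $[0,1]$ is a decreasing tilt of the density $2u$, so its mean is at most $2/3$. Jensen's inequality gives $J/\theta\le2/(3y+2)$. By (3), $\theta/U\le1/(2y)$. It is thus enough to show that
$$y-y_0\le(1-1/D)\,y_0\,y\,(3y+2).\tag8$$

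Suppose $y_0\ge3/8$. By (3) and $\eta\le y_0/(1+y_0)$, we have $1-1/D\ge1/(2+2y_0)$. So (8) follows from $3y_0y^2-2y+2y_0(1+y_0)\ge0$. This holds because $6y_0^2(1+y_0)\ge1$.

Suppose $y_0<3/8$. By (3), $\rho\theta(\rho)\ge3/10$, so $\eta\le1-\rho\theta(\rho)/y_0<1/5$. Also $U(y_0)\ge U(3/10)>2/5$, and hence $D>2$. So (8) follows from $3y_0y^2-2(1-y_0)y+2y_0\ge0$. This holds because $(1-y_0)^2\le6y_0^2$ for $3/10\le y_0<3/8$. ∎

*Proof of Theorem 3.* **Upper bound.** Pushes depend only on weight ratios, so rescale to make $\min_{j\in T}w_j=1$. All weights then lie in $[\gamma,R]$, where $R=\kappa\min w\in[1,\kappa]$. Let $y$ be $\rho$ times the catalog mean of $\min(w_j,1)$. Then $y\ge y_0R$.

Because $|A|\le\delta m$ and $K\le\delta m$, the means of $w_j$ and of $\min(w_j,1)$ outside any click set $A$ are both $y/\rho+O(\delta)$. The implied constants depend only on $\rho$ and $\kappa$.

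For $b\in A\setminus T$, raising $w_b$ to $1$ and capping the other weights at $1$ can only lower the push. Lemma 5 then gives
$$g_b(A)\ge U(y)/D-O(\delta).\tag9$$

Now let $S$ be an optimal set, $H=A\cap(T\setminus S)$ and $k=|A\cap T\cap S|$. Lower the weights in $H$ to $1$, raise those in $A\setminus T$ to $1$, and raise those in $A\cap T\cap S$ to $R$. By (1), this can only increase the total push on $H$.

Put $\bar w=1+(R-1)k/s$. After the change, each $a\in H$ has $1+\mathbb EC_{i-1}\le i\bar w$. Applying Jensen's inequality in (2), and comparing the sum with an integral, gives
$$g_a\le1-\int_0^1\frac{u\,du}{y+\bar wu}+O(\delta)\le U(y)+(\bar w-1)J(y)+O(\delta).$$
Since $|H|\le s$ and $R\le y/y_0$, Lemma 6 shows that, at the original weights,
$$\sum_{a\in H}g_a(A)\le|H|\,(U(y)+O(\delta))+k\,(1-1/D)\,U(y).\tag{10}$$

Pair the items $a\in T\setminus S$ with the items $b\in S\setminus T$. By Lemmas 1 and 3, for every $A$,
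$$g_a-g_b\le\mathbb 1\{a\in A\}(g_a+O(\delta))-\mathbb 1\{b\in A\}(g_b-O(\delta)).$$
Sum over the pairs and average over users. The left side becomes nonnegative, because $G_a\ge G_b$. Inserting (9) and (10), and multiplying by $D/U(y)\le D/U(y_0)$, gives
$$(1-O(\delta))\,p(S\setminus T)\le(D+O(\delta))\,p(T\setminus S)+(D-1)\,p(T\cap S).$$
For small $\delta$, it follows that $p(S)\le(D+O(\delta))\,p(T)$.

**Lower bound.** Fix $s$ and $t\ge K$, and choose $\alpha$ with $q/\alpha$ just below $u_t(\kappa)/\eta_s(\kappa)$. As $m\to\infty$ we have $\nu\to0$, so Lemma 4 applies with $r$ close to $\kappa$. Thus $\liminf_m\Gamma\ge u_t(\kappa)/\eta_s(\kappa)$. Letting $t\to\infty$ and taking the supremum over $s$ gives $D$.

The formulas for $\eta$ are part 4 of Lemma 2. ∎

*Proof of Corollary 1.* By Hoeffding's inequality, with probability at least $1-\beta$ every $p_j$ is within $\sqrt{\ln(2m/\beta)/(2n)}$ of its mean. Apply Theorem 3 to the sample. ∎

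### A.4 Proofs for the other losses

*Proof of Theorem 4.* The proof of Lemma 1 applies to any smooth, nonnegative loss that is convex in $z$, invariant under scaling of $w$, and symmetric within $A$ and within its complement. For the three losses here, only convexity in (a) needs an argument.

**(a)** Condition on the set of negatives. Sorting independent exponentials with rates $w_j$ generates the permutation model (Wu et al., 2018, Theorem 1). So the tied likelihood is the probability that all clicked items arrive first. As in Ma et al. (2021), this is the one-dimensional integral
$$\int_0^\infty Ye^{-Yv}\prod_{j\in A}(1-e^{-w_jv})\,dv.$$
The logarithms $\xi_j$ of the exponentials have density $\prod_j\exp(\xi_j+z_j-e^{\xi_j+z_j})$, which is jointly log-concave in $(\xi,z)$. The event is a convex set of vectors $\xi$. Marginals of log-concave functions are log-concave (Prékopa, 1973), so the loss is convex in $z$.

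Let $V$ have density proportional to the integrand, and let $\psi(u)=u/(e^u-1)$. A clicked item has push $\mathbb E\psi(w_jV)\in(0,1)$, and a negative has push $w_j(1/Y-\mathbb EV)$. The pushes sum to zero, so $0\le Y\,\mathbb EV-1\le s$.

Since $Y\ge\rho s$, the push on a negative lies in $[-\kappa/\rho,0]$, and $w_j\mathbb EV\le2\kappa/\rho$ for every $j$. As $\psi$ is convex and decreasing, each clicked item has push at least $\psi(2\kappa/\rho)$. For $\hat x_a\ge\hat x_b$, inequality (basic) now gives
$$\psi(2\kappa/\rho)\,\mathbb P(b\in A,\ a\notin A)\le(1+\kappa/\rho)\,\mathbb P(a\in A,\ b\notin A).$$
Hence $p_b\le p_a(1+\kappa/\rho)/\psi(2\kappa/\rho)$, which implies the claim.

**(b)** A listed item has push $\mathbb 1\{j\in A\}-sw_j/W_1$. This has the monotonicity properties that we used in (1) and (2). The extremal push on a clicked item is
$$\eta_s(\kappa)=1-\frac{s\kappa}{\kappa-1+(1+\rho)s}.$$
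It satisfies
$$\eta_s(1)\ge\frac12,\qquad\eta_s(\rho+1)\ge\frac1{3s},\qquad\eta_s(\kappa)\le1-\frac\kappa{\rho+1}+\frac{\kappa^2}s.$$
Also, $1-\eta_s$ is a multiple of $\kappa/(\kappa+N)$ with $N\ge\rho$. So parts 2 and 3 of Lemma 2 follow as before, with threshold $\rho+1$.

A sampled negative with $w_j\le r\min w$ has push in $[-r,0]$, and its push at equal weights is $-1/(1+\rho)$. If $b$ is clicked, $a$ is sampled and $w_a\ge w_b$, then the push on $b$ exceeds that on $a$ by at least $1$. These facts give all three parts of Lemma 3.

Finally, when $w_{\rm niche}\le r\min w$, each niche item receives push at least $\rho/(\rho+r)$ from its own users. So Lemma 4 holds with this value in place of $u_t(r)$. The proof of Theorem 2 uses nothing else.

**(c)** Use the data of Lemma 4 with $t=K$ and $s=\lfloor\delta m\rfloor\ge k$. The push on an item is at most the probability that it occupies one of the first $k$ positions. So at any scores, every item outside the niche has $G_j\le k/s+\nu_K=O(1/m)$.

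Niche users give each niche item a push of at least $\rho/(K(\rho+\kappa))$. This amount comes from the first term of the loss, and later terms contribute nonnegatively to the niche as a whole. The other users give it a push of at least $-\nu_sk\kappa/(\rho s)=-O(1/m)$.

With $\alpha=C/m$ and $C$ large, the niche items therefore have the largest $G_j$. By Lemma 1 they have the highest scores, so $\Gamma\ge q/\alpha=\Omega(m)$. ∎
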